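# Comparison of sampling designs in presence of bias and censoring

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how many observations from one biased, censored and possibly truncated design are needed to replace a sample from another. No smoothness is assumed and the censoring law is unknown. For density estimation, only the intensities of the uncensored observations matter: if they are ordered, every estimator can be transferred from one design to the other with an increase of order $n^{-1/2}$ in its root quadratic risk. For arbitrary decision problems, we compute the limit of Le Cam's deficiency. It vanishes up to the least ratio of the two Fisher informations and is an explicit distance between normal laws beyond it. The two thresholds can differ by an arbitrarily large factor.

**AMS Classification:** 62B15; 62G07; 62N01.

**Keywords.** Biased data. Right-censoring. Left-truncation. Comparison of experiments. Minimax risk.

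## 1. Introduction

Let $X$ be a lifetime with density $f$. Brunel, Comte and Guilloux (2009) estimate $f$ on $A=[0,1]$ when $X$ is replaced by a variable $X_w$ with density
$$f_w=\frac{wf}{\mu},\qquad \mu=\int wf,$$
for a known function $w$, and $X_w$ is then censored. They show that a penalized projection estimator attains the rates of direct sampling on Besov classes. In their simulations, a biased sample sometimes does better than an unbiased one. How much information is lost cannot be read from the rates, which are the same for all these designs. We therefore ask for which ratios $r$ a sample of size $n$ from one design is as good as a sample of size $rn$ from another.

Answers are known for particular problems. Efromovich (2001, 2004) obtained exact minimax constants on Sobolev classes for censored data and for biased data. Bayarri and DeGroot (1987) and Hollander *et al.* (1987) compared measures of information in selection and censoring models. For the estimation of a survival function when the truncation law is known, we refer to Asgharian and Wolfson (2005) and Mandel (2007).

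A comparison valid for all problems requires Le Cam's deficiency, which is well understood for normal experiments (Torgersen, 1991). However, the reduction of density estimation to a Gaussian experiment needs smoothness above $1/2$ (Nussbaum, 1996; Brown and Zhang, 1998). Below that threshold, Low and Zhou (2007) compare a direct sample with its Poisson version. Rejection sampling removes a known bias. With estimated weights, the resampling guarantees of Thams *et al.* (2023) concern outputs of size $o(\sqrt n)$. We know of no earlier computation of the deficiency between two nonparametric biased and censored designs.

The question turns out to have two answers. Let $ef$ and $e'f$ be the subdensities of the uncensored observations in the two designs.

For density estimation, the threshold is $\inf e/e'$ (Theorem 3.1 and Proposition 3.1). The bound is nonasymptotic and applies to every estimator, with leading constant one. It follows that neither the censored observations nor the knowledge of the censoring law can improve a nonparametric minimax constant, whatever the class of densities.

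For arbitrary decision problems, the threshold is the least ratio of the Fisher informations, and Theorem 4.1 gives the limit of the deficiency at every ratio but one. This limit is the deficiency between the tangent Gaussian experiments, although the classes allowed are far too large for a Gaussian approximation. As an application, ignorance of a concave truncation law at most doubles the required sample size when the hazard rate is nondecreasing and follow-up is complete.

Section 2 describes the designs. Density estimation is treated in Section 3 and general decision problems in Section 4. The proofs are gathered in Section 5.

## 2. Framework

### 2.1. The observed design

The function $w$ is known and positive on $(0,\infty)$. A pair $(U,C)$ of entry and censoring times, with $0\le U<C\le1$, is independent of $X_w$. A subject is sampled only if $U<X_w$, and we then record
$$O=(U,Y,\delta),\qquad Y=X_w\wedge C,\qquad \delta=\mathbf 1_{\{X_w\le C\}}.$$
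The parameter $\theta$ consists of $f$ and the law of $(U,C)$, and $P_\theta$ is the law of $O$. The law of $C$ given $U$ is unknown. That of $U$ before selection may be known or unknown. The case $U=0$ is the model of Brunel *et al.* (2009) with follow-up ending at time 1. A random $U$ adds the selection bias of a prevalent cohort.

We merge all lifetimes beyond 1 into a point $\infty$. Let $H$ be the law of $X_w$ on $(0,1]\cup\{\infty\}$, write $H(k)=\int k\,dH$, and set
$$S(x)=H((x,\infty]),\qquad \Lambda=-\ln S,\qquad y(x)=P_\theta(U<x\le Y).$$
The uncensored values have subdistribution $y\,d\Lambda$, with density $ef$, where
$$e=\frac{wy}{\mu S}.$$
For $U=0$, this is $e(x)=w(x)\mathbb P(C\ge x)/\mu$.

In general $H$ determines $f$ on $A$ only up to a factor. We fix a measurable $v:(0,1]\cup\{\infty\}\to[0,1]$ and estimate
$$f_A=\frac{vf_w}{H(v)}$$
in the norm $\|\cdot\|$ of $\mathbb L^2(A)$. If $v\propto1/w$ on a subinterval of $A$ and $v=0$ elsewhere, $f_A$ is the density of $X$ conditioned on that interval. If $w$ is constant beyond 1 and $v\propto1/w$ everywhere, it is the restriction of $f$.

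### 2.2. The reference design

The reference design is completely known. Its observations lie in two disjoint copies of $(0,1]$, denoted by $E_1$ for uncensored values and $E_0$ for censored ones. Their law is
$$Q_\theta=\frac{a\,dH}{\mu'}\ \text{ on }E_1,\qquad Q_\theta=\frac{S_b\,d\nu}{\mu'}\ \text{ on }E_0,\qquad S_b(x)=H(b\mathbf 1_{(x,\infty]}), \tag{1}$$
where $\mu'$ is the normalizing constant. The functions $a,b$ have bounded variation and values in $[0,1]$, $a$ is left-continuous, $b(\infty)>0$, and $\nu$ is a measure of mass at most one.

This covers a second design $(w',U',C')$ as in Section 2.1, when $w'/w$ has bounded variation and is constant beyond 1. One takes $b\propto w'/w$, $a(x)=b(x)\mathbb P(U'<x\le C')$, and the law of $C'$ for $\nu$. The entry time can be omitted, since its law given $(Y',\delta')$ is known. Uncensored samples conditioned on $A$ correspond to $\nu=0$.

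The uncensored reference values have density $e'f$, with $e'=wa/(\mu\mu')$. Define
$$\rho=\frac{S}{\mu'y},\quad \psi=a\rho=\frac{e'}{e}\quad\text{on }E_1,\qquad\qquad \psi=\rho=\frac{S_b}{\mu'}\quad\text{on }E_0 .$$
Then
$$Q_\theta=\psi\,y\,d\Lambda\ \text{ on }E_1,\qquad Q_\theta=\psi\,d\nu\ \text{ on }E_0. \tag{2}$$

Let $\Theta$ be the set of parameters for which $\inf_{(0,1]}y$, $S(1)$ and $\mu'$ are positive. For $0<\kappa\le b(\infty)$, let $\Theta_\kappa$ be the set on which all three are at least $\kappa$. For $U=0$, the first two conditions are the positivity conditions on the survival functions in Brunel *et al.* (2009). We do not treat designs in which $y$ tends to zero.

### 2.3. Preliminary estimators

From $n$ observations, let $\hat y$ be the empirical version of $y$. Let $\hat H$ be the product-limit estimator, with survival function $\hat S$ and mass $\hat S(1)$ at $\infty$. Let $\hat\rho$ be the plug-in estimator of $\rho$, truncated to $[\kappa^2/2,\kappa^{-2}]$ and set to 1 where undefined. Let $\hat\psi$ be the corresponding estimator of $\psi$.

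**Lemma 2.1.** *There is a constant $c=c(\kappa)$ such that, for $\theta\in\Theta_\kappa$, every measurable $k$ with $|k|\le1$ and every $z\in E_1\cup E_0$,*
$$\mathbb E(\hat H(k)-H(k))^2+\mathbb E\|\hat S-S\|_\infty^2+\mathbb E\|\hat y-y\|_\infty^2+\mathbb E(\hat\rho(z)-\rho(z))^2\le \frac cn .$$

## 3. Density estimation

### 3.1. Contrast and estimator

Fix $\varepsilon\in(0,1)$ and a bound $f_1$ for $f_A$. Let $\hat f$ be any estimator based on $m$ reference observations. We may assume that it takes values in $[0,f_1]$.

By (2), a reference sample could be simulated if $\psi$ were known. Using $\hat\psi$ instead causes an error in total variation that need not vanish, but that is bounded in Kullback–Leibler divergence. Aggregation then removes it at a cost of order $1/n$.

Set aside a pilot sample and a validation sample, each of size $n_1=\lfloor\varepsilon n/8\rfloor$. From the pilot sample compute $\hat\psi$ and, with the same truncation, the plug-in estimator $\hat\rho_1$ of $\rho_1=S/(H(v)y)$. Put
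$$n_0=(1-\varepsilon/2)n,\qquad m_0=m+\varepsilon\kappa^2n/4.$$
Let $D$ consist of $N$ of the remaining observations, where $N$ is an independent Poisson variable with mean $n_0$. If too few observations remain, or if $n_1=0$, the estimator is zero.

Given the pilot sample and $D$, generate a random function $t$ as follows.

1. Keep each uncensored value $Y_i$ of $D$ with probability $\min\{m_0\hat\psi(Y_i)/n_0,\ 1-\varepsilon/4\}$.
2. Add an independent Poisson process with intensity $m_0\hat\psi\,d\nu$ on $E_0$.
3. Apply $\hat f$ to $m$ of these points drawn without replacement. If there are fewer than $m$, put $t=0$.

Let $\pi_0$ be the conditional law of $t$. We use the contrast of Brunel *et al.* (2009) in the form
$$\gamma(t,O)=\|t\|^2-2\delta\,v(Y)\hat\rho_1(Y)\,t(Y).$$
With $O_1,\dots,O_{n_1}$ the validation sample, define
$$\pi_i(dt)\propto\exp\Big(-\lambda\sum_{j\le i}\gamma(t,O_j)\Big)\pi_0(dt),\qquad \tilde f=\frac1{n_1}\sum_{i=0}^{n_1-1}\int t\,\pi_i(dt), \tag{3}$$
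where $\lambda=\lambda(\kappa,f_1)>0$ is chosen in Section 5.2. This last step is the mirror averaging of Juditsky *et al.* (2008); see also Catoni (2004).

### 3.2. Risk bound

**Theorem 3.1.** *Let $m\le n/\kappa$. For every $\theta\in\Theta_\kappa$ such that $H(v)\ge\kappa$, $f_A\le f_1$ and*
$$m\,e'(x)\le(1-\varepsilon)\,n\,e(x),\qquad 0<x\le1, \tag{4}$$
*the estimator (3) satisfies*
$$\big(\mathbb E_{P_\theta^{\otimes n}}\|\tilde f-f_A\|^2\big)^{1/2}\le\big(\mathbb E_{Q_\theta^{\otimes m}}\|\hat f-f_A\|^2\big)^{1/2}+\frac c{\sqrt n}, \tag{5}$$
*where $c$ depends only on $\kappa$, $\varepsilon$ and $f_1$.*

The same $\tilde f$ satisfies (5) at each such $\theta$. It therefore inherits the oracle inequalities and adaptation properties of $\hat f$, whether these come from penalization, thresholding or shape constraints. We make no claim about its computational cost. The next result shows that the threshold in (4) is exact.

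**Proposition 3.1.** *Let $\theta_0\in\Theta$ be such that $f_w$ and $v$ are bounded above and away from zero on $(0,1]$. Suppose that $re'(x)>e(x)$ for some $x$, and let $m=\lfloor rn\rfloor$. For every $c$ there is a sequence of estimators $\hat f$ with the following property. Whatever the sequence $\tilde f$, inequality (5) fails for all large $n$ at some $\theta_n$ such that $dP_{\theta_n}/dP_{\theta_0}\to1$ uniformly.*

**Remark 3.1.** Compare a biased and an unbiased design with the same censoring and $U=0$, so that $e/e'=w/\mu$. If $w$ takes values on both sides of $\mu$ on subintervals of $A$, neither design dominates the other at equal sample sizes. This agrees with the absence of a uniform ordering in Table 1 of Brunel *et al.* (2009).

### 3.3. Minimax risk on an arbitrary class

Take $U=0$. Let $\mathcal F$ be any class of densities for which $S(1)\ge\kappa$, $H(v)\ge\kappa$ and $f_A\le f_1$. Let $\mathcal G$ be the set of censoring laws $G$ that are continuous on $[0,1)$ and satisfy $\mathbb P(C=1)\ge\kappa$. Denote by $R_n(G)$ the square root of the minimax quadratic risk on $\mathcal F$ when $G$ is known and all the data are used.

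**Corollary 3.1.** *The bound*
$$\sup_{f\in\mathcal F}\big(\mathbb E\|\tilde f-f_A\|^2\big)^{1/2}\le R_{\lfloor(1-\varepsilon)n\rfloor}(G)+\frac{c(\kappa,\varepsilon,f_1)}{\sqrt n},\qquad G\in\mathcal G,$$
*is achieved*

*(i) by an estimator that uses $G$ and only the uncensored observations;*

*(ii) by a single estimator that does not use $G$.*

Thus, whenever $R_n(G)\sim c_0n^{-\beta}$ with $\beta<1/2$, both estimators recover the exact constant $c_0$ as $\varepsilon\downarrow0$.

## 4. The case of arbitrary decision problems

### 4.1. Ratios of information

Fix $\theta\in\Theta$ such that $\Lambda$ is strictly increasing. As in Efron and Johnstone (1990), we perturb the hazard, replacing $d\Lambda$ by $(1+sg)\,d\Lambda$. The score of $H$ at $s=0$ is
$$h(x)=g(x)\mathbf 1_{\{x\le1\}}-\Gamma_g(x),\qquad \Gamma_g(x)=\int_0^{x\wedge1}g\,d\Lambda .$$
Put $Bg=-\Gamma_g(U)+\mathbb E_\theta\Gamma_g(U)$ if the entry law is known, and $Bg=0$ otherwise. The efficient information of the observed design is
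$$I(g)=\int g^2y\,d\Lambda+P_\theta[(Bg)^2].$$

The reference score $Jg$ is obtained by centering, under $Q_\theta$, the function equal to $h(x)$ on $E_1$ and to $H(bh\mathbf 1_{(x,\infty]})/S_b(x)$ on $E_0$. Set $I'(g)=Q_\theta[(Jg)^2]$ and
$$\sigma_j=\sup_{\dim\mathcal V=j}\ \inf_{g\in\mathcal V\setminus\{0\}}\frac{I'(g)}{I(g)},$$
where $\mathcal V$ ranges over subspaces of $\mathbb L^2(y\,d\Lambda)$. These are the max–min values of
$$(1+B^*B)^{-1/2}J^*J\,(1+B^*B)^{-1/2}. \tag{6}$$

The operators $B$ and $g\mapsto Jg-g\mathbf 1_{E_1}$ have bounded kernels, so they are compact. By (2), the operator (6) is then multiplication by $\psi$ plus a compact operator. Weyl's theorem and the left-continuity of $\psi$ on $E_1$ give
$$\sigma_j\downarrow\sigma_\infty=\sup_{(0,1]}\frac{e'}e .$$
The threshold of Section 3 is thus $1/\sigma_\infty$.

With the total variation distance normalized to lie in $[0,1]$, define
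$$\Delta(r,\theta)=\lim_{d\to\infty}\Big\|\mathcal N(0,1)^{\otimes d}-\bigotimes_{j\le d}\mathcal N\big(0,\max(1,r\sigma_j)\big)\Big\|_{TV}.$$
This is zero exactly when $r\sigma_1\le1$. Only finitely many factors matter when $r\sigma_\infty<1$, and $\Delta=1$ when $r\sigma_\infty>1$.

### 4.2. Limit of the deficiency

For $\mathcal T\subset\Theta$, the deficiency is
$$\mathfrak d(n,m;\mathcal T)=\inf_{\mathsf M}\sup_{\theta\in\mathcal T}\|\mathsf MP_\theta^{\otimes n}-Q_\theta^{\otimes m}\|_{TV},$$
where $\mathsf M$ ranges over Markov kernels. For any loss with values in $[0,1]$, every procedure based on the reference sample can be matched up to this quantity.

We identify $\theta$ with $P_\theta$ and use the Kolmogorov distance, that is, the supremum of $|P_\theta-P_{\theta'}|$ over rectangles in $(U,Y,\delta)$. Let $\mathcal T^\varepsilon$ be the $\varepsilon$-neighbourhood of $\mathcal T$ in $\Theta$. When the entry law is known, it is held fixed throughout $\Theta$.

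**Theorem 4.1.** *Let $\mathcal T\subset\Theta$ be a compact set on which $\Lambda$ is strictly increasing. Let $m/n\to r\in(0,\infty)$, with $r\sup_{\mathcal T}\sigma_\infty\ne1$. Then*
$$\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\mathfrak d(n,m;\mathcal T^\varepsilon)=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\mathfrak d(n,m;\mathcal T^\varepsilon)=\sup_{\theta\in\mathcal T}\Delta(r,\theta).$$
*In particular, the limit is zero if and only if $I(g)\ge rI'(g)$ for all $g$ and all $\theta\in\mathcal T$.*

Compactness in this distance requires no smoothness. For a fixed law of $(U,C)$, one may take all measurable $f_w$ lying between two positive constants on $A$ with $S(1)\ge\kappa$.

The kernel in the proof thins the sample with the estimated weight, and then reweights the possible outcomes so as to control finitely many linear statistics. A related idea underlies rejective sampling (Hájek, 1964) and rerandomization (Morgan and Rubin, 2012). Here the reweighting cancels the error of the estimated weight. It also removes enough thinning variance to compensate for the noise of that correction.

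### 4.3. Two applications

The first application shows how bias and censoring interact. In both designs let $U=0$, and let $C$ equal 1 with probability $\alpha$ and $1/2$ otherwise. Let the reference design be unbiased, with $b\propto1/w$ not $H$-a.e. constant on $(1/2,1]$. Then $\sigma_\infty$ is the essential supremum of $b/H(b)$ on $A$, whatever $\alpha$.

Choose a bounded score $h$ supported on $(1/2,1]$ with $H(h)=0$ and $H(bh)\ne0$. Its observed information is $\alpha H(h^2)$. Its reference information is at least that of the indicator of $\{Y'<1/2\}$, which is positive and does not depend on $\alpha$. Hence $\sigma_1\ge c/\alpha$ for some $c>0$. As follow-up deteriorates, the price of the bias stays fixed for density estimation and tends to infinity for general problems.

The second application concerns an unknown bias.

**Proposition 4.1.** *Let $w=1$ and let the entry law be unknown. Take as reference the same design, with the law of $(U,C)$ known and equal to its value at $\theta$. Then $\sigma_\infty=1$ at $\theta$. If moreover $\Lambda$ is convex, $W(x)=\mathbb P(U<x)$ is concave on $(0,1]$ and $\mathbb P(C=1\mid U)\ge\alpha$, then*
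$$\sigma_1\le1+1/\alpha .$$
*For $\alpha=1$, the constant 2 cannot be lowered.*

With complete follow-up, slightly more than $2m$ observations thus reproduce a sample of size $m$ whose bias is known. The kernel is valid for all lifetime and entry laws near those of $\theta$.

## 5. Proofs

In Sections 5.1 to 5.3, $c$ denotes constants depending only on $\kappa$, $\varepsilon$ and $f_1$.

### 5.1. Proof of Lemma 2.1

We use the martingale method of Gill (1983); see Andersen *et al.* (1993). In the filtration in which all $(U_i,C_i)$ are known at time zero,
$$M_n(x)=\sum_{i\le n}\delta_i\mathbf 1_{\{Y_i\le x\}}-n\int_0^x\hat y\,d\Lambda$$
is a martingale with predictable variation $n\int_0^x\hat y\,d\Lambda$.

Put $\bar k(x)=H(k\mathbf 1_{(x,\infty]})/S(x)$, so that $d\bar k=(\bar k-k)\,d\Lambda$. The function $x\mapsto\int_{(0,x]}k\,d\hat H+\hat S(x)\bar k(x)$ goes from $H(k)$ to $\hat H(k)$. Differentiating it gives, on $\{\inf\hat y>0\}$,
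$$\hat H(k)-H(k)=\int_0^1\frac{\hat S(s-)\,(k-\bar k)(s)}{n\hat y(s)}\,dM_n(s). \tag{7}$$

Since $\hat y$ is a difference of two empirical distribution functions, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\|\hat y-y\|_\infty^2\le c/n$. Hence $\mathbb P(\inf\hat y<\kappa/2)\le c/n$. Outside this event we may insert the predictable factor $\mathbf 1_{\{\hat y(s)\ge\kappa/2\}}$ in (7). The resulting integral has variance at most $8\Lambda(1)/(\kappa n)$.

For $k=\mathbf 1_{(x,\infty]}$, formula (7) reads
$$\frac{\hat S(x)}{S(x)}-1=-\int_0^x\frac{\hat S(s-)}{S(s)\,n\hat y(s)}\,dM_n(s), \tag{8}$$
and Doob's inequality gives the bound for $\hat S$.

Finally, $\rho$ lies in the truncation interval. It is a Lipschitz function of $S,S_b,y,\mu'$ as long as $y,\mu'\ge\kappa/2$, and the estimators of $y$ and $\mu'$ leave this region with probability at most $c/n$. This proves the last bound. The same argument applies to $\hat\rho_1$ when $H(v)\ge\kappa$. □

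### 5.2. Proof of Theorem 3.1

All losses are at most $f_1^2$, and $\mathbb P(N>n-2n_1)\le c/n$ by Chebyshev's inequality. We may therefore assume that $n_1\ge1$ and that $D$ is a Poisson process with intensity $n_0P_\theta$.

Let $\pi^*$ be defined like $\pi_0$, with $\psi$ in place of $\hat\psi$. Denote the two retention probabilities by $p$ and $\hat p$. By (4) and $\psi\le\kappa^{-2}$, on $E_1$,
$$\frac{m_0\psi}{n_0}\le\frac{1-3\varepsilon/4}{1-\varepsilon/2}\le1-\frac\varepsilon4,$$
so $p=m_0\psi/n_0$. By (2), the points generated with $\psi$ form a Poisson process with intensity $m_0Q_\theta$. There are fewer than $m$ of them with probability at most $c/n$. Consequently
$$\mathbb E\int\|t-f_A\|^2\pi^*(dt)\le\mathbb E_{Q_\theta^{\otimes m}}\|\hat f-f_A\|^2+\frac cn. \tag{9}$$

The data processing inequality and the usual quadratic bounds for Bernoulli and Poisson laws give
$$KL(\pi^*,\pi_0)\le\sum_{O_i\in D}\delta_i\frac{(p-\hat p)^2}{\hat p(1-\hat p)}(Y_i)+m_0\int_{E_0}\frac{(\rho-\hat\rho)^2}{\hat\rho}\,d\nu,$$
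with $0/0=0$. Put $a_0=m_0a/n_0\le c$. Then $|p-\hat p|\le a_0|\rho-\hat\rho|$, $\hat p\ge a_0/c$ and $1-\hat p\ge\varepsilon/4$. Each summand is therefore at most $c(\rho-\hat\rho)^2(Y_i)$. The pilot sample is independent of $D$, so Lemma 2.1 yields
$$\mathbb E\,KL(\pi^*,\pi_0)\le c. \tag{10}$$

Let $f^*=f_A\hat\rho_1/\rho_1$. It satisfies $f^*\le c$ and $\mathbb E\|f^*-f_A\|^2\le c/n$. Denote by $\mathbb E'$ the expectation given the pilot sample and $D$. Then
$$\mathbb E'\gamma(t,O)=\|t-f^*\|^2-\|f^*\|^2.$$

Let $\pi$ be a law on functions with values in $[0,f_1]$, with mean $\bar t$, and put $d_t=\gamma(t,O)-\gamma(\bar t,O)$. For some $c_1=c_1(\kappa,f_1)$,
$$|d_t|\le c_1,\qquad \mathbb E'd_t^2\le c_1\|t-\bar t\|^2,\qquad \int\mathbb E'd_t\,\pi(dt)=\int\|t-\bar t\|^2\pi(dt).$$
Take $\lambda=1/c_1$. Since $\exp(-x)\le1-x+x^2$ for $|x|\le1$, Jensen's inequality gives $\mathbb E'\ln\int\exp(-\lambda d_t)\,\pi(dt)\le0$.

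Apply this to $\pi_{i-1}$, with mean $t_{i-1}$, and to $O_i$, conditionally on the earlier observations. The logarithms telescope, so that
$$\sum_{i\le n_1}\mathbb E'\gamma(t_{i-1},O_i)\le-\frac1\lambda\mathbb E'\ln\int\exp\Big(-\lambda\sum_{i\le n_1}\gamma(t,O_i)\Big)\pi_0(dt)\le n_1\int\mathbb E'\gamma(t,O)\,\pi^*(dt)+\frac{KL(\pi^*,\pi_0)}\lambda .$$
The last step is the variational formula for the divergence. By convexity and (10),
$$\mathbb E\|\tilde f-f^*\|^2\le\mathbb E\int\|t-f^*\|^2\pi^*(dt)+\frac cn.$$
Take square roots, replace $f^*$ by $f_A$ on both sides by Minkowski's inequality, and use (9). □

### 5.3. Proof of Corollary 3.1

We apply Theorem 3.1 with $\kappa^2$ in place of $\kappa$, and with $\hat f$ minimax up to $n^{-1/2}$. Write $\bar G(x)=\mathbb P(C\ge x)$.

(i) Take the design itself as reference, so that $e'=e$. The construction uses censored values only through the pilot estimators. Replace these by
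$$\hat H(k)=k(\infty)+\frac1{n_1}\sum_i\frac{\delta_i\,(k(Y_i)-k(\infty))}{\bar G(Y_i)},\qquad \hat y=\hat S\bar G.$$
They are unbiased averages of bounded variables. The pointwise bounds for $\hat\rho$ and $\hat\rho_1$ therefore still hold, and the proof of the theorem is unchanged.

(ii) Let $(G_j)$ be a uniformly dense sequence in $\mathcal G$. Estimate $\bar G=y/S$ from $\lfloor\varepsilon n\rfloor$ spare observations. By Lemma 2.1 we can select $j$ such that
$$(1-\varepsilon)\bar G\le\bar G_j\le\bar G/(1-\varepsilon),$$
except with probability $c/n$. Apply the theorem to the remaining observations, with reference law $G_j$ and $m=(1-\varepsilon)^3n-O(1)$. For every such $j$, the root risk is at most $R_m(G_j)+c/\sqrt n$.

A second application, with observed law $G_j$ and reference law $G$, gives
$$R_m(G_j)\le R_{\lfloor(1-\varepsilon)^2m\rfloor}(G)+c/\sqrt n.$$
It remains to replace $\varepsilon$ by $\varepsilon/6$. □

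### 5.4. An auxiliary lemma

Let $\mathcal A$ be the uniform closure of the span of the indicators of rectangles in $(U,Y,\delta)$. Let $\mathcal A'$ be the uniform closure of the step functions on $E_1\cup E_0$. Both are algebras, and $\mathcal A'$ contains the functions of bounded variation.

For $\varphi\in\mathcal A'$, put $\varphi^\sharp(O)=\delta\varphi|_{E_1}(Y)$. For $q\in\mathcal A$, put $q^\flat_\theta(x)=\mathbb E_\theta[q\mid\delta=1,Y=x]$ on $E_1$ and $q^\flat_\theta=0$ on $E_0$.

Fix $\theta_0\in\Theta$ with $\Lambda$ strictly increasing. Symbols without a parameter subscript refer to $\theta_0$. Take $\kappa$ so small that the inequalities defining $\Theta_\kappa$, and the truncation bounds for $\rho$, are strict at $\theta_0$.

**Lemma 5.1.** *The following hold along every sequence $\theta_n\to\theta_0$.*

*(a) For $q\in\mathcal A$ and $\varphi\in\mathcal A'$, $P_{\theta_n}q\to Pq$ and $Q_{\theta_n}\varphi\to Q\varphi$. Moreover $\rho_{\theta_n}\to\rho$ and $q^\flat_{\theta_n}\to q^\flat$ uniformly, and both limits are in $\mathcal A'$.*

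*(b) For each $\eta>0$ there is a finite set $\mathcal U\subset\mathcal A'$, independent of the sequence, such that*
$$\limsup_n\mathbb P\Big(\min_{u\in\mathcal U}\big\|\sqrt n(\rho_{\theta_n}/\hat\rho-1)-u\big\|_\infty>\eta\Big)\le\eta.$$

*(c) There are estimators $\hat Q\varphi$ and a bounded operator $T:\mathbb L^2(Q)\to\mathbb L^2(P)$, both independent of the sequence, such that for $\varphi\in\mathcal A'$ we have $T\varphi\in\mathcal A$, $P(T\varphi)=0$ and*
$$\sqrt n(\hat Q\varphi-Q_{\theta_n}\varphi)=\frac1{\sqrt n}\sum_{i\le n}\big(T\varphi(O_i)-P_{\theta_n}T\varphi\big)+o_P(1).$$
*The operator $K\varphi=T\varphi-(\psi\varphi)^\sharp$ is compact, and $T^*T$ has the same nonzero spectrum as (6), with multiplicities.*

*Proof.* (a) The statement for $P_{\theta_n}$ and the uniform convergence of $y_{\theta_n}$ are immediate. Since $d\Lambda=P(\delta=1,Y\in dx)/y$, approximation by step functions gives the uniform convergence of $\Lambda_{\theta_n}$. The convergence of $S$, $S_b$, $\mu'$, $\rho$ and $Q\varphi$ follows. By the independence of $X_w$ and $(U,C)$,
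$$P_\theta(U\in\cdot\mid\delta=1,Y=x)=P_\theta(U\in\cdot\,,\ U<x\le Y)/y_\theta(x).$$
This proves the claim on $q^\flat$ for rectangles, and hence on $\mathcal A$.

(b) By (8) and Rebolledo's theorem, $\sqrt n(\hat S-S_{\theta_n})$ converges in law to a continuous Gaussian process depending only on $\theta_0$. It thus has the required approximation property. Integration by parts transfers this property to the estimators of $S_b$ and $\mu'$.

The process $\sqrt n(\hat y-y_{\theta_n})$ is a difference of two uniform empirical processes, composed with uniformly convergent distribution functions. It therefore has the property too. A first-order expansion of the ratio proves (b).

(c) Put $M(g)=\delta g(Y)-\Gamma_g(Y)+\Gamma_g(U)$. Under $P$, this martingale integral is centered given $U$ and has variance $\int g^2y\,d\Lambda$. With $\varphi^\circ=\varphi-Q\varphi$, let
$$k(x)=a(x)\varphi^\circ|_{E_1}(x)\mathbf 1_{\{x\le1\}}+b(x)\int_{(0,x)}\varphi^\circ|_{E_0}\,d\nu .$$
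Fubini's theorem gives $Q(\varphi Jg)=H(kh)/\mu'=\int g(k-\bar k)\,dH/\mu'$. Hence
$$J^*\varphi=\frac{S(k-\bar k)}{\mu'y},$$
which is a uniform limit of step functions.

Substitute $\hat H$ in (1). The error of the resulting estimator of $Q_{\theta_n}\varphi$ is $(\hat H-H_{\theta_n})(k_n)/\hat\mu'$, where $k_n$ is defined like $k$ with centering under $\theta_n$. In (7), $n$ times the integrand converges uniformly in probability to $\mu'J^*\varphi$. By Lenglart's inequality, $\sqrt n$ times the error is $n^{-1/2}\int J^*\varphi\,dM_n+o_P(1)$.

The summands of this integral are centered under $\theta_n$, and they converge uniformly to $M(J^*\varphi)$. This proves the expansion with $T\varphi=M(J^*\varphi)$, which is our choice when the entry law is unknown.

When the entry law is known, put $g=(1+B^*B)^{-1}J^*\varphi$ and $\beta=Bg$, a continuous function of $U$. The law of the sampled entry time has the form (1), with $a=0$, $b=1$ and the entry law on $[0,1)$ for $\nu$. Its score operator is $B$. By the preceding argument, the plug-in estimator of the mean of $\beta$ has influence function $M(B^*\beta)$.

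Add to the estimator of $Q\varphi$ the empirical mean of $\beta$ minus this plug-in estimator. The influence function becomes
$$T\varphi=M(J^*\varphi-B^*\beta)+\beta=M(g)+Bg\in\mathcal A.$$

In both cases $P[(T\varphi)^2]=I(g)$, so $T^*T=J(1+B^*B)^{-1}J^*$. This gives the spectral claim. Finally, $\varphi\mapsto g-\psi\varphi|_{E_1}$, $g\mapsto\Gamma_g$ and $B$ are compact, and so is $K$. □

### 5.5. Proof of Theorem 4.1: upper bound

We may assume that $r\sup_{\mathcal T}\sigma_\infty<1$. Fix $\theta_0\in\mathcal T$. We first construct kernels whose limiting error, along every sequence $\theta_n\to\theta_0$, exceeds $\Delta(r,\theta_0)$ by arbitrarily little.

**Step 1: thinning.** The function $\Delta$ is continuous in $r$ below $1/\sigma_\infty$. After a slight increase of $r$, we may reserve a fixed fraction of the data as a pilot sample and replace both sample sizes by Poisson variables. It thus suffices to turn a Poisson process $D$ with intensity $nP_{\theta_n}$, and an independent pilot sample of size proportional to $n$, into a Poisson process with intensity $nrQ_{\theta_n}$.

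Compute $\hat\rho$ from the pilot sample and put $u_n=\sqrt n(\rho_{\theta_n}/\hat\rho-1)$. Fix $\eta>0$. By Lemma 5.1(b), $u_n$ is within $\eta$ of a finite set $\mathcal U$, except with probability $\eta+o(1)$. We condition on the pilot sample and pass to subsequences. We may then assume that $u_n$ is deterministic and that $\|u_n-u\|_\infty\le\eta$ for a fixed $u\in\mathcal U$. The kernel will depend on $\mathcal U$ but not on $u$.

Form $Z$ by keeping each uncensored value with probability $r\hat\psi(Y_i)$, which is below one for large $n$, and adding a Poisson process with intensity $nr\hat\psi\,d\nu$ on $E_0$. By (2), $Z$ is Poisson with intensity $n\tilde Q_n$, where
$$rQ_{\theta_n}=(1+u_n/\sqrt n)\,\tilde Q_n. \tag{11}$$

From now on $\mathbb L^2(Q)$ carries the scalar product $\langle\varphi,\varphi'\rangle=rQ(\varphi\varphi')$, with norm $|\cdot|$. Put $p=r\psi\mathbf 1_{E_1}$. Then $\sup p<1$ and
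$$P\big[(p\varphi)^\sharp q\big]=\langle\varphi,q^\flat\rangle. \tag{12}$$

**Step 2: two conditional limits.** Writing $D(q)$ and $Z(\varphi)$ for sums over the points, define
$$\mathbb G_n(q)=\frac{D(q)-nP_{\theta_n}q}{\sqrt n},\qquad \xi_n(\varphi)=\frac{Z(\varphi)-n\tilde Q_n\varphi}{\sqrt n},\qquad \zeta_n(\varphi)=\frac{Z(\varphi)-\mathbb E[Z(\varphi)\mid D]}{\sqrt n}.$$
Then
$$\xi_n(\varphi)=\mathbb G_n((p\varphi)^\sharp)+\zeta_n(\varphi)+o_P(1). \tag{13}$$

Let $\mathbb G$ be an isonormal process on $\mathbb L^2(P)$. Let $\zeta$ be an independent centered Gaussian process on $\mathbb L^2(Q)$ with covariance operator $1-p$. Set $\xi(\varphi)=\mathbb G((p\varphi)^\sharp)+\zeta(\varphi)$. By (12), $\xi$ is isonormal and $\mathbb G(q)-\xi(q^\flat)$ is independent of $\xi$. For finitely many $\varphi\in\mathcal A'$ and $q\in\mathcal A$, we claim that, in probability,

(i) the law of $\zeta_n(\varphi)$ given $D$ converges weakly to that of $\zeta(\varphi)$;

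(ii) the law of $\mathbb G_n(q)-\xi_n(q^\flat)$ given $Z$ converges weakly to that of $\mathbb G(q)-\xi(q^\flat)$.

Given $D$, the variable $\zeta_n(\varphi)$ is a sum of independent centered terms of size $O(n^{-1/2})$, plus an independent centered Poisson integral. Its variance tends to $\langle\varphi,(1-p)\varphi\rangle$, and Lindeberg's theorem gives (i).

For (ii), Lemma 5.1(a) lets us replace $q^\flat$ by $q^\flat_{\theta_n}$. The variable is then the sum of $n^{-1/2}(q(O_i)-q_{\theta_n}^\flat(Y_i))$ over the retained observations, plus a centered integral over the discarded ones. Given $Z$, the first terms are independent and centered. The discarded observations form a Poisson process independent of $Z$. The conditional variance tends to
$$P(p^\sharp q^2)-|q^\flat|^2+P((1-p^\sharp)q^2)=P(q^2)-|q^\flat|^2,$$
and Lindeberg's theorem applies again.

**Step 3: a Gaussian change of measure.** Let $\Sigma=(rT)^*(rT)$, with the adjoint taken for the new scalar product. By Lemma 5.1(c), its spectrum in $[1,\infty)$ consists of finitely many eigenvalues $r\sigma_1,\dots,r\sigma_d$. The rest of the spectrum is bounded away from 1. With orthonormal eigenvectors $\varphi_j$, put
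$$\Xi=\sum_{j\le d}(r\sigma_j-1+\eta)\,\varphi_j\otimes\varphi_j.$$
Then $1+\Xi-\Sigma$ is bounded below by a positive constant. This remains true when the $\varphi_j$ are replaced by sufficiently close orthonormal elements of $\mathcal A'$, which we do.

Let $V$ be a finite-dimensional space containing $\mathcal U$ and the $\varphi_j$, spanned by elements of $\mathcal A'$. Let $\Pi$ be the orthogonal projection onto $V$. Statistics indexed by such a space are always evaluated on a fixed basis of representatives in $\mathcal A'$. Define
$$T_V\varphi=(p\varphi)^\sharp+rK\Pi\varphi,\qquad \Omega=1+\Xi-T_V^*T_V.$$
Since $K$ is compact, $T_V$ is arbitrarily close to $rT$ in operator norm for large $V$. We choose $V$ so that $\Omega$ is bounded below by a positive constant.

By (12), the self-adjoint operator $\Omega-(1-p)$ has its range in $V_1=V+(KV)^\flat\subset\mathcal A'$. Put $V_2=(1-p)^{-1}V_1\subset\mathcal A'$. On $V_1^\perp$ we have $\Pi=0$ and $\Omega=1-p$. The decomposition $\mathbb L^2(Q)=V_2\oplus V_1^\perp$ is therefore orthogonal for both covariance forms.

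For a linear form $s$ on $V$, it follows that the Gaussian law with mean $s\circ\Pi$ and covariance $\Omega$ has a density $\ell(s,\zeta)$ with respect to the law of $\zeta$. This density is a ratio of two nondegenerate normal densities on $V_2$. In particular, it is a continuous function of $s$ and $\zeta|_{V_2}$.

Take $u'\in V$ and
$$s(\varphi)=r\mathbb G(K\varphi)+\langle u',\varphi\rangle. \tag{14}$$
Multiply the law of $(\mathbb G,\zeta)$ by $\ell=\ell(s,\zeta)$. The law of $\mathbb G$ does not change. The variable $\xi(\varphi)$ becomes $\langle u',\varphi\rangle+\mathbb G(T_V\varphi)$ plus an independent noise with covariance $\Omega$. Thus $\mathbb E[\ell\mid\xi]$ is the density of the Gaussian law with mean $u'$ and covariance $1+\Xi$.

The density of the law with mean $u$ and covariance 1 is $L=\exp(\xi(u)-|u|^2/2)$. Hence
$$1-\mathbb E\min\{\mathbb E[\ell\mid\xi],L\}\le\Delta_\eta+|u-u'|, \tag{15}$$
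where $\Delta_\eta$ is the total variation distance between $\mathcal N(0,1)^{\otimes d}$ and $\bigotimes_{j\le d}\mathcal N(0,r\sigma_j+\eta)$.

Let $\ell_*$ be $\ell$ truncated at a constant level. By Dini's theorem, the level can be chosen so that $\mathbb E(\ell-\ell_*)\le\eta$ for all $u'\in V$ within distance $\eta\sqrt r$ of $\mathcal U$.

**Step 4: the kernel.** Compute $\hat Q$ from $D$. For $\varphi\in V$, define the statistic
$$s_n(\varphi)=r\sqrt n\,\hat Q\varphi-n^{-1/2}\,\mathbb E[Z(\varphi)\mid D].$$
Since $P(T\varphi)=0$, Lemma 5.1(c) gives $\sqrt n(\hat Q\varphi-Q_{\theta_n}\varphi)=\mathbb G_n(T\varphi)+o_P(1)$ for the Poisson sample. With (11), this yields
$$s_n(\varphi)=r\mathbb G_n(K\varphi)+\tilde Q_n(u_n\varphi)+o_P(1).$$
Along a subsequence, $\tilde Q_n(u_n\varphi)\to\langle u',\varphi\rangle$ on $V$, for some $u'\in V$ with $|u'-u|\le\eta\sqrt r$. Thus $s_n$ has the limit (14).

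Put $\ell_n=\ell_*(s_n,\zeta_n)$. Given the data, the kernel outputs a configuration with density
$$\frac{\ell_n}{\max\{1,\mathbb E[\ell_n\mid D]\}}$$
with respect to the conditional law of $Z$. Any missing mass is placed arbitrarily.

The function $\ell_*$ is bounded and continuous, $s_n$ is tight, and $\ell(s,\cdot)$ is a probability density. By (i), $\mathbb E[\ell_n\mid D]\le1+o_P(1)$. Up to an error $o(1)$ in $\mathbb L^1$, the law of the output therefore has density at least $\mathbb E[\ell_n\mid Z]$ with respect to the law of $Z$.

The Poisson law with intensity $n(1+u/\sqrt n)\tilde Q_n$ has density
$$L_n=\exp(\xi_n(u)-|u|^2/2+o_P(1))$$
with respect to the law of $Z$. By (11) and the Hellinger bound for Poisson processes, it lies within $\eta\sqrt r+o(1)$ of the desired law.

By (13), up to $o_P(1)$, the pair $(s_n,\zeta_n|_{V_2})$ is a fixed affine function of finitely many values of $\xi_n$ and finitely many variables $\mathbb G_n(q)-\xi_n(q^\flat)$. By (ii) and the central limit theorem for $\xi_n$,
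$$\mathbb E\min\{\mathbb E[\ell_n\mid Z],L_n\}\longrightarrow\mathbb E\min\{\mathbb E[\ell_*\mid\xi],L\}.$$
With (15), the limiting error is at most $\Delta_\eta+2\eta+2\eta\sqrt r$, including the exceptional pilot event. This tends to $\Delta(r,\theta_0)$ as $\eta\downarrow0$.

**Step 5: uniformity.** The kernels do not depend on the sequence $\theta_n$. Hence, for every $\eta>0$, each $\theta_0\in\mathcal T$ is the center of a ball on which the limiting supremum of the error is at most $\sup_{\mathcal T}\Delta+\eta$.

Choose finitely many such balls, with centers $\theta^j$ and radii $4\varepsilon_j$, so that the balls of radii $\varepsilon_j$ cover $\mathcal T$. Let $\varepsilon<\min_j\varepsilon_j$. The empirical law of $\lceil\sqrt n\,\rceil$ spare observations is within $\varepsilon$ of $P_\theta$ with probability tending to one, uniformly in $\theta$.

On that event, if $\theta\in\mathcal T^\varepsilon$, some $\theta^j$ is within $3\varepsilon_j$ of the empirical law. Any such $\theta^j$ is within $4\varepsilon_j$ of $\theta$. We apply its kernel to the remaining observations. □

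### 5.6. Proof of Theorem 4.1: lower bound

Fix $\theta_0\in\mathcal T$ and $d$ with $r\sigma_d>1$. If there is no such $d$, then $\Delta(r,\theta_0)=0$. By the spectral theorem and the density of bounded functions, there are bounded $g_1,\dots,g_d$ that are orthonormal for $I$ and orthogonal for $I'$, with $s_j=I'(g_j)>1/r$ arbitrarily close to $\sigma_j$.

For $\tau\in\mathbb R^d$, let $\theta_{n,\tau}$ have hazard measure $(1+n^{-1/2}\sum_j\tau_jg_j)\,d\Lambda$ and survival function $S_{n,\tau}$. If the entry law is known, keep the law of $(U,C)$ fixed. Otherwise multiply it by $S(U)/S_{n,\tau}(U)$ and normalize, which keeps its law among sampled subjects fixed.

In both cases the scores are $M(g_j)+Bg_j$. The model is locally asymptotically normal with identity information matrix, and $\theta_{n,\tau}\to\theta_0$.

From the reference sample $O'_1,\dots,O'_m$, form
$$\hat\tau_j=\frac{\sqrt n}{ms_j}\sum_{i\le m}Jg_j(O'_i).$$
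Under $\theta_{n,\tau}$, the vector $\hat\tau-\tau$ converges to $\mathcal N'=\bigotimes_j\mathcal N(0,1/(rs_j))$, in law and in second moments. Let $\mathcal E$ be the centered ellipsoid on which the density of $\mathcal N'$ exceeds that of $\mathcal N(0,1)^{\otimes d}$.

Suppose that kernels have error at most $\mathfrak d_0$ on $\mathcal T^\varepsilon$ along a subsequence. Composing them with $\hat\tau$ gives randomized estimators in the observed design. For each $\tau$, their error lies in $\mathcal E$ with probability at least $\mathcal N'(\mathcal E)-\mathfrak d_0-o(1)$.

We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). For a bowl-shaped loss, it bounds the supremum over finite sets of $\tau$ of the lower limit of the maximal risk from below by the mean loss under $\mathcal N(0,1)^{\otimes d}$. With the loss $\mathbf 1_{\mathcal E^c}$ it gives
$$\mathfrak d_0\ge\mathcal N'(\mathcal E)-\mathcal N(0,1)^{\otimes d}(\mathcal E)=\Big\|\mathcal N(0,1)^{\otimes d}-\bigotimes_{j\le d}\mathcal N(0,rs_j)\Big\|_{TV}.$$
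Let $s_j\to\sigma_j$, and take the supremum over $d$ and $\theta_0$. □

### 5.7. Proof of Proposition 3.1

Here $r\sigma_\infty>1$. Fix $s\in(1,r\sigma_\infty)$ and use the submodel of Section 5.6, with any $d$ and all $rs_j\ge s$. Let $h_j$ be the score of $H$ associated with $g_j$. At $\theta_{n,\tau}$ the function to be estimated is
$$f_A+n^{-1/2}\sum_j\tau_j\dot f_j+O(1/n),\qquad \dot f_j=f_A\Big(h_j-\frac{H(vh_j)}{H(v)}\Big).$$

Put $v_d=\sum_j\|\dot f_j\|^2$ and $\hat f=f_A+n^{-1/2}\sum_j\hat\tau_j\dot f_j$. For each $\tau$, $n$ times the risk of $\hat f$ has limit at most $v_d/s$.

For any $\tilde f$, project $\sqrt n(\tilde f-f_A)$ on the span of the $\dot f_j$ and apply the local asymptotic minimax theorem with quadratic loss. On some finite set of $\tau$, the lower limit of $n$ times the maximal risk is at least $v_d-1$.

The map $g\mapsto\dot f$ is the isomorphism $g\mapsto f_Ag$ plus a compact operator. It is thus bounded below on a subspace of finite codimension, and $v_d\to\infty$. It suffices to take $d$ so large that $\sqrt{v_d-1}-\sqrt{v_d/s}>c$. □

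### 5.8. Proof of Proposition 4.1

Since $e'=e$, we have $\sigma_\infty=1$. All variances below refer to the sampled population. The reference information is that of the design with known entry law, so
$$I'(g)=I(g)+\operatorname{Var}\Gamma_g(U).$$
Let $I_1$ be the value of $I$ when $C=1$. Then $I\ge\alpha I_1$, and it suffices to prove that $\operatorname{Var}\Gamma_g(U)\le I_1(g)$.

We have $\mathbb E[h(X)\mid U]=-\Gamma_g(U)$ and $\operatorname{Var}h(X)=I_1(g)+\operatorname{Var}\Gamma_g(U)$. It is therefore enough to show that the squared maximal correlation of $U$ and $X$ is at most $1/2$. We adapt the contraction argument used by Natarovskii *et al.* (2021) for slice sampling.

Before selection, write $U=W^{-1}(\omega)$ with $\omega$ uniform on $(0,1)$, and put $X^*=W(X)$, with $W(\infty)=1$. Up to a null set, selection is the event $\{\omega<X^*\}$. The survival function of $X^*$ is $\exp(-\Lambda\circ W^{-1})$ on $[0,1)$, which is log-concave. Its mean residual life is thus nonincreasing, and $x\mapsto\mathbb E[X^*\mid X^*>x]$ is nondecreasing and 1-Lipschitz.

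After selection, $\omega$ given $X$ is uniform on $(0,X^*)$. Given $\omega=x$, the variable $X^*$ has its original law conditioned on $X^*>x$, which is stochastically increasing in $x$. Consider the self-adjoint operator
$$\mathcal P\beta=\mathbb E\big[\,\mathbb E[\beta(\omega)\mid X]\mid\omega\big].$$
The inner expectation is $\int_0^1\beta(tX^*)\,dt$, whose Lipschitz constant in $X^*$ is at most half that of $\beta$. By monotone coupling, $\operatorname{Lip}(\mathcal P\beta)\le\operatorname{Lip}(\beta)/2$.

For centered Lipschitz $\beta$, it follows that $\|\mathcal P^j\beta\|_\infty\le2^{-j}\operatorname{Lip}(\beta)$. By density and the spectral theorem, $\mathcal P$ has norm at most $1/2$ on centered functions. This norm is the squared maximal correlation of $\omega$ and $X$, which is at least that of $U$ and $X$.

For sharpness take $C=1$, $\Lambda(x)=\lambda x$, $W(x)=\lambda^{-2}+(1-\lambda^{-2})x$ and $g=1$. Then $I(g)=P_\theta(\delta=1)\le1$, while $\operatorname{Var}\Gamma_g(U)=\operatorname{Var}(\lambda U)\to1$ as $\lambda\to\infty$. □
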